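# Comparing the Expressive Power of Pessimistic and Optimistic Semantics of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loyer, Spyratos and Stamate give a logic program four semantics, one for each default truth value, and suggest a fifth, the consensus of the pessimistic and the optimistic ones. They compare these semantics on a fixed program. We ask which of them can simulate which when the program may be rewritten. For conventional programs, which have no universal quantifier, evaluated over all finite and infinite two-valued databases, the answer is a strict chain:

$$\text{skeptical}<\text{pessimistic}<\text{consensus}<\text{optimistic}<\text{inconsistent}.$$

In particular, the well-founded semantics translates effectively into the optimistic semantics, but not conversely.

For stratified programs, we show that the pessimistic and optimistic semantics are incomparable, already on finite databases. One half of this result says that satisfiability of constraints $x>y\vee x>z$ cannot be expressed in stratified Datalog.

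## 1 Introduction

When the rules of a program leave an atom unsettled, a semantics needs a default. Loyer, Spyratos and Stamate [14] make this default a parameter, ranging over the truth values false ($\mathcal F$), true ($\mathcal T$), unknown ($\mathcal U$) and inconsistent ($\mathcal I$). The resulting semantics are called *pessimistic*, *optimistic*, *skeptical* and *inconsistent*. The first is the well-founded semantics and the third is the Kripke-Kleene semantics. Their *consensus* keeps what the first two have in common. Consider the following program over a graph:

$$\mathit{reach}(x,y)\leftarrow x=y\ \vee\ \exists z\,(\mathit{edge}(x,z)\wedge \mathit{reach}(z,y)).$$

| Semantics | A path from $x$ to $y$ | No path, an infinite walk from $x$ | Neither |
|---|---|---|---|
| Pessimistic | $\mathcal T$ | $\mathcal F$ | $\mathcal F$ |
| Optimistic | $\mathcal T$ | $\mathcal T$ | $\mathcal F$ |
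| Skeptical, consensus | $\mathcal T$ | $\mathcal U$ | $\mathcal F$ |
| Inconsistent | $\mathcal T$ | $\mathcal I$ | $\mathcal F$ |

Table 1 - *The value of reach(x, y)*

Only the pessimist obtains reachability. Could the optimist obtain it from another program? The De Morgan dual of the clause would do, but it contains a universal quantifier, which conventional programs do not allow. Writing $\forall$ as $\neg\exists\neg$ sends the recursion through negation, where the default no longer acts. So it is not clear that the two defaults are interchangeable.

In this paper, we compare the expressive power of the five semantics for conventional programs over two-valued databases. Every such program can be rewritten so that its new optimistic semantics is its old well-founded semantics, on all finite and infinite databases at once (Theorem 1). We characterize the queries defined under each semantics (Proposition 1 and Theorem 2), and the five classes form a strict chain (Theorem 3). Thus the consensus, which never gives more information than the well-founded semantics, is strictly more expressive than it.

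The rewriting introduces recursion through negation, and this cannot be avoided even for the program above on finite graphs. In fact, for stratified programs neither default simulates the other (Theorem 4).

| Programs | Finite databases | All databases |
|---|---|---|
| Conventional | equally expressive | optimism strictly stronger |
| Stratified | incomparable | incomparable |

Table 2 - *Pessimism against optimism*

The closest earlier work is by Schlipf [16]. He proved that the Kripke-Kleene and well-founded semantics are equally expressive over infinite Herbrand universes, and that the second is stronger over arbitrary structures. This is the first link of our chain. The upper left entry of Table 2 is essentially Immerman's collapse theorem [11]; see also [17]. The high complexity of greatest fixpoints goes back to Blair [2]. Hitzler [10] studies the optimistic semantics under the name *maximally circular well-founded semantics*, and Datalog with greatest fixpoints is studied in [8]. We know of no earlier simulation of pessimism by optimism over arbitrary databases.

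On finite databases, Kolaitis [12] separated fixpoint logic from stratified Datalog by a query with alternating quantifiers. Dawar and Kreutzer [4] found a fixpoint query that is preserved under homomorphisms and lies outside Datalog. Bodirsky and Kára [3] showed that unsatisfiability of constraints $x>y\vee x>z$, another such query, lies outside Datalog. Theorem 4(2) places this last query outside stratified Datalog, and so implies all three separations.

Section 2 fixes the definitions. Section 3 builds the translation and Section 4 compares the semantics. Section 5 concludes, and the Appendix contains the lower bounds for stratified programs.

## 2 Preliminaries

### 2.1 Conventional programs and databases

A *database* $D$ is a nonempty relational structure, finite or infinite, with a finite vocabulary. Its relations, including equality, are two-valued and are not affected by the default.

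A *conventional program* [7, 14] has finitely many defined predicates $A$, each with one clause $A(\bar x)\leftarrow\varphi_A(\bar x)$. The body is built from literals, $\mathcal T$ and $\mathcal F$ by $\wedge,\vee,\exists$. A predicate without a clause can be given the clause $A(\bar x)\leftarrow A(\bar x)$. Function symbols can be replaced by their graphs, so Herbrand universes are a special case. Programs are conventional unless we say otherwise.

A *sort* is a formal finite disjoint union of powers $D^n$, $n\ge0$. For instance, the ground defined atoms of a program form a sort. Sorts are closed under products and disjoint unions. A subset of a sort is a tuple of relations, called its *components*. A quantifier over a sort abbreviates a finite disjunction or conjunction of blocks of quantifiers of the same kind.

We write $\mu$ and $\nu$ for least and greatest fixpoints, and $X^c$ for the complement of $X$. We use *Bekić's principle*: the least solution of a monotone system $X=f(X,Y)$, $Y=g(X,Y)$ can be found by first eliminating $Y$ as $\mu Y.g(X,Y)$.

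### 2.2 The α-fixed semantics

We represent a four-valued valuation by a pair $(L,H)$. The set $L$ contains the atoms with value $\mathcal T$ or $\mathcal I$, and $H$ contains those with value $\mathcal T$ or $\mathcal U$. Going up in the knowledge ordering $\le_k$ enlarges $L$ and shrinks $H$.

Let $\varphi(Y,V)$ be the set of atoms whose body holds when each positive literal $B$ is read as $B\in Y$ and each negative literal $\neg B$ as $B\notin V$. Put

$$\mathrm{lf}(V)=\mu Y.\varphi(Y,V),\qquad \mathrm{gf}(V)=\nu Y.\varphi(Y,V).$$

The operator $\Psi'^{\alpha}$ of [14] freezes the negative literals and iterates the clauses from the constant valuation $\alpha$. In our notation it sends $(L,H)$ to the following pair.

| $\alpha=\mathcal F$ | $\alpha=\mathcal T$ | $\alpha=\mathcal U$ | $\alpha=\mathcal I$ |
|---|---|---|---|
| $(\mathrm{lf}(H),\mathrm{lf}(L))$ | $(\mathrm{gf}(H),\mathrm{gf}(L))$ | $(\mathrm{lf}(H),\mathrm{gf}(L))$ | $(\mathrm{gf}(H),\mathrm{lf}(L))$ |

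Its fixpoints are the *$\alpha$-fixed models*. The $\le_k$-least one, $\mathit{Fix}^\alpha$, is the *$\alpha$-fixed semantics*. The *consensus* is the $\le_k$-meet $\mathit{Fix}^{\mathcal F}\otimes \mathit{Fix}^{\mathcal T}$, which we use whether or not it is a model.

For $\alpha\ne\mathcal I$, the semantics satisfies $L\subseteq H$. Indeed, $\mathit{Fix}^{\mathcal F}=(\mu\,\mathrm{lf}^2,\nu\,\mathrm{lf}^2)$, $\mathit{Fix}^{\mathcal T}=(\mu\,\mathrm{gf}^2,\nu\,\mathrm{gf}^2)$, and $\mathit{Fix}^{\mathcal U}\le_k \mathit{Fix}^{\mathcal F}$ by [14, Theorem 5].

### 2.3 Queries and operators

A *query* assigns a relation of fixed arity to every database of a given vocabulary. Under a semantics with value $(L,H)$, a predicate $A$ defines the *pair* of queries

$$Q^+=\{\bar a: A(\bar a)\in L\},\qquad Q^-=\{\bar a:A(\bar a)\notin H\}.$$

Disjointness and inclusion of queries are always meant on every database.

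**Definition 1.** $\mathrm E_\alpha$ is the class of pairs defined by programs under $\mathit{Fix}^\alpha$. The class $\mathrm E_\otimes$ is defined likewise for the consensus.

We consider operators from subsets of a sort to subsets of a sort, given uniformly for all databases. Several arguments count as one, by disjoint union. A formula is *existential* if it is built from database literals, $\mathcal T$, $\mathcal F$ and positive occurrences of relation variables by $\wedge,\vee,\exists$. It is *universal* if it is built in the same way with $\forall$ instead of $\exists$.

**Definition 2.** $\mathrm{Op}_\alpha$ is the class generated, under composition and pairing, by the following operators:

- those given by first-order formulas positive in the argument;
- $X\mapsto\nu Y.\chi(X,Y)$ with $\chi$ existential, if $\alpha\in\{\mathcal T,\mathcal I\}$;
- $X\mapsto\nu Y.\chi(X,Y)$ with $\chi$ universal, if $\alpha\in\{\mathcal F,\mathcal I\}$.

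$\mathrm{Ind}_\alpha$ is the class of components of least fixpoints of operators in $\mathrm{Op}_\alpha$.

Thus $\mathrm{Ind}_{\mathcal U}$ consists of the inductive queries in the sense of [15]. Two queries in $\mathrm{Ind}_\alpha$ are components of a single least fixpoint, and their intersection is in $\mathrm{Ind}_\alpha$. The class $\mathrm{Op}_\alpha$ is closed under adding a parameter, that is, under applying an operator to every section of a subset of a product. To see this, add the parameter as an argument to all relation variables.

**Lemma 1.** *Let $\mathit{Fix}^\alpha=(L,H)$. Then $(L,H^c)=\mu\Gamma$ for an operator $\Gamma\in\mathrm{Op}_\alpha$ of the form*

$$\Gamma(X)=\big(\nu Y_1.\psi_1(X,Y_1),\ \nu Y_2.\psi_2(X,Y_2)\big),\tag{1}$$

*where $\psi_1$ is existential and $\psi_2$ is universal.*

*Proof.* The formula $\varphi^+(Y,N)=\varphi(Y,N^c)$ is existential, and $\varphi^-(Y,L)=\varphi(Y^c,L)^c$ is universal. With $N=H^c$, the pair $X=(L,N)$ is the least solution of two equations.

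The first is $L=\nu Y.\varphi^+(Y,N)$ if $\alpha\in\{\mathcal T,\mathcal I\}$, and $L=\mu Y.\varphi^+(Y,N)$ otherwise. The second is $N=\nu Y.\varphi^-(Y,L)$ if $\alpha\in\{\mathcal F,\mathcal I\}$, and $N=\mu Y.\varphi^-(Y,L)$ otherwise.

By Bekić's principle, the equations with $\mu$ can be replaced by $L=\varphi^+(L,N)$ and $N=\varphi^-(N,L)$. These have the form (1) with a vacuous $\nu$. ∎

## 3 Simulating pessimism by optimism

### 3.1 From operators to programs

We first prove a converse to Lemma 1, which will let us work with operators instead of programs.

**Proposition 1.** *For $\alpha\in\{\mathcal U,\mathcal F,\mathcal T\}$, the class $\mathrm E_\alpha$ consists of the disjoint pairs of $\mathrm{Ind}_\alpha$ queries of equal arity. The class $\mathrm E_{\mathcal I}$ consists of all pairs of $\mathrm{Ind}_{\mathcal I}$ queries of equal arity.*

The proof uses two lemmas. A *layer* is a set of clauses for the atoms of a sort, in whose bodies these atoms occur only positively. Apart from these atoms and database literals, the bodies may contain negative literals from an *input* sort. As in Section 2.2, a layer gives two anti-monotonic operators $\mathrm{lf}$ and $\mathrm{gf}$ of its input. It is *flat* if its own atoms do not occur in the bodies, and then $\mathrm{lf}=\mathrm{gf}$. Complementation is given by a flat layer.

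**Lemma 2.** *Every $G\in\mathrm{Op}_\alpha$ is a composition $\mathrm{gf}_1\circ\mathrm{lf}_2\circ\cdots\circ\mathrm{gf}_{2m-1}\circ\mathrm{lf}_{2m}$ of operators of layers. The odd layers can be taken flat if $\alpha\in\{\mathcal U,\mathcal F\}$, and the even layers if $\alpha\in\{\mathcal U,\mathcal T\}$.*

*Proof.* Consider $X\mapsto\nu Y.\chi(X,Y)$. If $\chi$ is existential, first complement $X$ and then apply $V\mapsto\nu Y.\chi(V^c,Y)$. If $\chi$ is universal, first apply $X\mapsto\mu Z.\chi(X,Z^c)^c$ and then complement. In both cases the two layers are flat when $Y$ does not occur in $\chi$.

These recursion-free cases generate all positive first-order operators. The required form is preserved by composition. It is also preserved by pairing, once double complementations have made the two lengths equal. ∎

The second lemma is a form of Moschovakis's Stage Comparison Theorem [15]. Let $G$ be monotone with $X\subseteq G(X)$ for all $X$. Put $G^\xi=G(\bigcup_{\eta<\xi}G^\eta)$. Let $|a|$ be the least $\xi$ with $a\in G^\xi$, or $\infty$ if there is none. Define

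$$K(R)=\{(a,b): a\in G(\{c:(b,c)\notin R\})\}.$$

**Lemma 3.** *The $\le_k$-least solution of $L=K(H)$, $H=K(L)$ is*

$$L_0=\{(a,b):|a|\le|b|,\ |a|<\infty\},\qquad H_0=\{(a,b):|a|\le|b|\}.$$

*Proof.* The set $G(\{c:|c|<|b|\})$ is $G^{|b|}$ if $|b|<\infty$, and $\mu G$ otherwise. Also, $G$ fixes the whole sort. Hence $K(H_0)=L_0$ and $K(L_0)=H_0$.

Let $(L,H)$ be any solution. We prove two statements by induction on $\xi=|a|<\infty$:

1. if $|a|\le|b|$, then $(a,b)\in L$;
2. if $|a|<|b|$, then $(b,a)\notin H$.

For the first, the induction hypothesis shows that $\{c:(b,c)\notin H\}$ contains every $c$ with $|c|<\xi$. So $(a,b)\in K(H)=L$. For the second, the first statement gives $\{c:(a,c)\notin L\}\subseteq\{c:|c|<\xi\}$. The image of this set under $G$ omits $b$, so $(b,a)\notin K(L)=H$.

Thus $L_0\subseteq L$ and $H\subseteq H_0$. ∎

*Proof of Proposition 1.* One direction follows from Lemma 1 and Section 2.2. For the other, let $Q^+$ and $Q^-$ be components of $\mu G$, with $G\in\mathrm{Op}_\alpha$. We may assume $X\subseteq G(X)$, since replacing $G(X)$ by $X\cup G(X)$ preserves $\mu G$. Write $\bar x^+$ and $\bar x^-$ for the copies of a tuple $\bar x$ in the two components.

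We turn a sequence of layers into a program by closing it into a *cycle*. Each layer takes the atoms of the next as its input, and the last takes those of the first. Positive occurrences stay within a layer, so the operators $\mathrm{lf}$ and $\mathrm{gf}$ of this program act layer by layer. Let $R$ denote the atoms of the first layer, and $(L_i,H_i)$ the valuation of layer $i$.

Suppose $\alpha\neq\mathcal I$ and $Q^+\cap Q^-=\emptyset$. The operator $K$ is complementation followed by an operator of $\mathrm{Op}_\alpha$. Decompose the latter by Lemma 2, and close the resulting $2m+1$ layers into a cycle. By the flatness conditions, $\Psi'^\alpha$ evaluates every layer with its intended fixpoint, in both coordinates. The $\alpha$-fixed models therefore correspond to the solutions of $L_1=K(H_1)$, $H_1=K(L_1)$, and Lemma 3 gives the value of $R$. Add the clause

$$A(\bar x)\leftarrow R(\bar x^+,\bar x^-).$$

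At most one of $|\bar x^+|$ and $|\bar x^-|$ differs from $\infty$. So $A(\bar x)$ is true exactly on $Q^+$ and false exactly on $Q^-$.

Suppose $\alpha=\mathcal I$. Close the layers of $G$ itself into a cycle. The equations $L_1=\mathrm{gf}_1(H_2)$, $H_2=\mathrm{lf}_2(L_3),\dots,H_{2m}=\mathrm{lf}_{2m}(L_1)$ form an independent subsystem, so $L_1=\mu G$. Add the clauses

$$t\leftarrow t,\qquad u\leftarrow\neg u,\qquad A(\bar x)\leftarrow(R(\bar x^+)\wedge t)\vee(\neg R(\bar x^-)\wedge u).$$

Here $t$ has value $\mathcal I$ and $u$ has value $\mathcal U$. Hence $A(\bar x)\in L$ if and only if $\bar x^+\in L_1$, and $A(\bar x)\notin H$ if and only if $\bar x^-\in L_1$. ∎

### 3.2 A clock

We must now remove the universal greatest fixpoint from (1). That fixpoint is the intersection of its finite stages. Given an infinite sequence of instants, an optimist can test membership by walking along the sequence forever and checking one stage at each instant.

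A database need not supply such a sequence, so we take it from the computation itself. If the computation stops after finitely many steps, we read off its result. Otherwise its steps are the instants we need.

Let $\Gamma$ be as in (1), on a sort $\mathbb S$, and write $\Gamma(X)=\nu Y.\psi(X,Y)$. A *state* is a tuple $(X,Y,\Delta,\nabla)$ with $X,Y\subseteq\mathbb S$ and $\Delta,\nabla\subseteq\mathbb S\sqcup\{*\}$. The *run* $Z_0,Z_1,\dots$ has length at most $\omega$. It starts at $(\emptyset,\mathbb S,\{*\},\{*\})$ and proceeds as follows:

- if $\psi(X,Y)\ne Y$, the next state is $(X,\ \psi(X,Y),\ \Delta,\ Y\setminus\psi(X,Y))$;
- if $\psi(X,Y)=Y\ne X$, the next state is $(Y,\ \mathbb S,\ Y\setminus X,\ \{*\})$, and a new *round* begins;
- if $\psi(X,Y)=Y=X$, the state is *final*.

Within a round $Y$ decreases strictly, and the round can end only with $Y=\Gamma(X)$. In successive rounds, $X$ increases strictly through $\emptyset,\Gamma(\emptyset),\Gamma^2(\emptyset),\dots$. So a final state has $X=\mu\Gamma$.

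The *stamps* of the state $Z_n$ are the elements of its set $\Sigma_n=\Delta\times\nabla$. The sets $\Delta$ of different rounds are disjoint, and so are the sets $\nabla$ within a round. Hence the sets $\Sigma_n$ are nonempty and pairwise disjoint. The only stamp of $Z_0$ is $s_0=(*,*)$.

The next lemma combines two ideas from finite model theory: timestamps [1], and the simulation of a nonmonotone iteration by a positive one [9, 13].

**Lemma 4.** *The following relations are in $\mathrm{Ind}_{\mathcal U}$:*

- *$\mathit{Next}$, the union of the sets $\Sigma_n\times\Sigma_{n+1}$ over consecutive states of the run;*
- *$\mathit{Result}$, which is $\mu\Gamma$ if the run is finite and $\emptyset$ otherwise.*

*Proof.* Regard a state $Z$ as a subset of one sort. There are first-order formulas $\mathit{fin}(Z)$, $\theta(z,Z)$ and $\eta(t,Z)$ saying that $Z$ is final, that $z$ belongs to the next state, and that $t$ is a stamp of the next state.

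For a formula $\chi(Z)$, let $[\chi]_s$ be its negation normal form with each $Z(z)$ replaced by $\mathit{In}(s,z)$ and each $\neg Z(z)$ by $\mathit{Out}(s,z)$. Consider the positive system

$$\begin{aligned}
\mathit{Stamp}(t)&\iff t=s_0\vee\exists s\,\mathit{Next}(s,t),\\
\mathit{Next}(s,t)&\iff \mathit{Stamp}(s)\wedge[\neg \mathit{fin}(Z)\wedge\eta(t,Z)]_s,\\
\mathit{In}(t,z)&\iff(t=s_0\wedge z\in Z_0)\vee\exists s\,(\mathit{Next}(s,t)\wedge[\theta(z,Z)]_s),\\
\mathit{Out}(t,z)&\iff(t=s_0\wedge z\notin Z_0)\vee\exists s\,(\mathit{Next}(s,t)\wedge[\neg\theta(z,Z)]_s),\\
\mathit{Result}(a)&\iff\exists s\,(\mathit{Stamp}(s)\wedge[\mathit{fin}(Z)\wedge a\in X]_s),
\end{aligned}$$

where $X$ is the first entry of $Z$.

In the intended solution, $\mathit{Stamp}=\bigcup_n\Sigma_n$. For $s\in\Sigma_n$ we take $\mathit{In}(s,\cdot)=Z_n$ and $\mathit{Out}(s,\cdot)=Z_n^c$, and the other sections are empty. Then $[\chi]_s$ is equivalent to $\chi(Z_n)$ for $s\in\Sigma_n$. So the intended relations solve the system and contain its least solution.

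Conversely, induction on $n$ shows that the least solution contains the intended values of $\mathit{Stamp}(s)$, $\mathit{In}(s,\cdot)$, $\mathit{Out}(s,\cdot)$ and $\mathit{Next}(s,\cdot)$ for all $s\in\Sigma_n$. The two solutions therefore agree, also on $\mathit{Result}$. ∎

### 3.3 The translation

**Theorem 1.** *We have $\mathrm{Ind}_{\mathcal U}\subseteq\mathrm{Ind}_{\mathcal F}\subseteq\mathrm{Ind}_{\mathcal T}=\mathrm{Ind}_{\mathcal I}$. From a conventional program $\mathcal P$ one can compute a conventional program $\mathcal P^*$ such that, on every database, the optimistic semantics of $\mathcal P^*$ agrees with the well-founded semantics of $\mathcal P$ on all predicates of $\mathcal P$.*

*Proof.* We show that $\mu\Gamma$ has its components in $\mathrm{Ind}_{\mathcal T}$ for every $\Gamma$ of the form (1). Write $X=(X_1,X_2)$ and $\mathit{Result}=(\mathit{Result}_1,\mathit{Result}_2)$. Extend the system of Lemma 4 by

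$$\begin{aligned}
\mathit{Alive}(t,a)&\iff t=s_0\vee\exists s\,\big(\mathit{Next}(s,t)\wedge a\in\psi_2(X,\mathit{Alive}(s,\cdot))\big),\\
X_1&=\mathit{Result}_1\cup\nu Y_1.\psi_1(X,Y_1),\\
X_2&=\mathit{Result}_2\cup\{a:(s_0,a)\in W\},
\end{aligned}$$

where $W$ abbreviates

$$\nu W.\ \{(s,a):\mathit{Alive}(s,a)\wedge\exists t\,(\mathit{Next}(s,t)\wedge W(t,a))\}.$$

Both greatest fixpoints are existential, so the system is given by an operator of $\mathrm{Op}_{\mathcal T}$.

We solve it by Bekić's principle. The relations of Lemma 4 keep their values. For fixed $X$ and $s\in\Sigma_n$, the set $\mathit{Alive}(s,\cdot)$ is the $n$-th iterate of $\psi_2(X,\cdot)$ from the full set. An equation for $X$ remains.

If the run is infinite, then $\mathit{Result}=\emptyset$. Moreover, $(s_0,a)\in W$ if and only if $a$ belongs to all these iterates. A universal formula commutes with intersections of decreasing sequences, so the intersection of the iterates is $\nu Y_2.\psi_2(X,Y_2)$. The remaining equation is $X=\Gamma(X)$.

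If the run is finite, then $\mathit{Result}=\mu\Gamma$. There is no infinite $\mathit{Next}$-path, so $W=\emptyset$. The remaining equation is $X=\mu\Gamma\cup(\nu Y_1.\psi_1(X,Y_1),\emptyset)$.

In both cases the least solution is $\mu\Gamma$.

By Proposition 1, every query in $\mathrm{Ind}_{\mathcal I}$ is defined by a program under $\mathit{Fix}^{\mathcal I}$. Lemma 1 and the argument above then give $\mathrm{Ind}_{\mathcal I}\subseteq\mathrm{Ind}_{\mathcal T}$. The other inclusions follow from $\mathrm{Op}_{\mathcal U}\subseteq\mathrm{Op}_{\mathcal F}\subseteq\mathrm{Op}_{\mathcal I}$ and $\mathrm{Op}_{\mathcal T}\subseteq\mathrm{Op}_{\mathcal I}$.

Finally, each predicate of $\mathcal P$ defines under $\mathit{Fix}^{\mathcal F}$ a disjoint pair of $\mathrm{Ind}_{\mathcal T}$ queries. Apply Proposition 1 to each pair, with separate auxiliary predicates, to obtain $\mathcal P^*$. All the constructions are effective. ∎

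On a finite database the run is finite, so $\mathit{Result}$ already equals $\mu\Gamma$. By Proposition 1, the skeptical, pessimistic and optimistic semantics thus define the same pairs on finite databases.

Theorem 1 does not extend to the programs of Fitting that use $\forall$.

**Proposition 2.** *There is a clause with universal quantifiers, positive in its head predicate, whose pessimistic semantics defines a pair outside $\mathrm E_{\mathcal T}$.*

*Proof.* Let $D$ be the set of hereditarily countable sets, with $\in$. For existential $\chi$, we have $a\in\nu Y.\chi(X,Y)$ if and only if $a\in Y\subseteq\chi(X,Y)$ for some countable $Y$, because each membership needs finitely many witnesses. Such a $Y$ is coded by elements of $D$, so this condition is first-order and positive in $X$. Hence every $\mathrm{Ind}_{\mathcal T}$ query is inductive on $D$.

The structure $D$ is acceptable, that is, it defines the natural numbers and a coding of finite sequences. On such a structure, the least fixpoint of some positive first-order formula has a complement that is not inductive [15, Section 5D]. Take this formula as the body of the clause, with its parameters as extra arguments. Under the pessimistic semantics, $Q^-$ is the complement of the least fixpoint. ∎

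## 4 Comparing the five semantics

### 4.1 Conventional programs

Theorem 1 also identifies the queries defined by the consensus.

**Theorem 2.** *A pair $(Q^+,Q^-)$ belongs to $\mathrm E_\otimes$ if and only if it belongs to $\mathrm E_{\mathcal T}$ and some $(B^+,B^-)\in\mathrm E_{\mathcal F}$ satisfies $Q^+\subseteq B^+$ and $Q^-\subseteq B^-$.*

*Proof.* The pair defined by the consensus is the componentwise intersection of the pessimistic and optimistic pairs. It is contained in the first, and it belongs to $\mathrm E_{\mathcal T}$ by Theorem 1 and Proposition 1.

Conversely, let $B$ define $(B^+,B^-)$ pessimistically and let $C$ define $(Q^+,Q^-)$ optimistically, in programs with disjoint sets of defined predicates. To their union add

$$t\leftarrow t,\qquad A(\bar x)\leftarrow(\neg t\wedge B(\bar x))\vee(t\wedge C(\bar x)).$$

Then $A$ agrees with $B$ under $\mathit{Fix}^{\mathcal F}$ and with $C$ under $\mathit{Fix}^{\mathcal T}$. Its consensus is $(Q^+,Q^-)$. ∎

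**Theorem 3.** *For conventional programs over all databases,*

$$\mathrm E_{\mathcal U}\subsetneq\mathrm E_{\mathcal F}\subsetneq\mathrm E_\otimes\subsetneq\mathrm E_{\mathcal T}\subsetneq\mathrm E_{\mathcal I}.$$

*Moreover, $\mathrm E_{\mathcal T}$ consists of the disjoint pairs in $\mathrm E_{\mathcal I}$, and $\mathrm E_\otimes$ and $\mathrm E_{\mathcal F}$ contain the same pairs of the form $(Q,Q^c)$.*

*Proof.* The inclusions and the last sentence follow from Proposition 1 and Theorems 1 and 2. The last inclusion is strict because $t\leftarrow t$ has value $\mathcal I$ under $\mathit{Fix}^{\mathcal I}$.

The first separation is due to Schlipf [16], and can be seen on the forest $M$ of the Appendix. Since $M$ is $\omega$-saturated, positive first-order inductions on it close at stage $\omega$. If non-reachability were in $\mathrm{Ind}_{\mathcal U}$, a disconnected pair of vertices would enter at a finite stage. That stage is first-order definable, so it would also contain a connected pair at a large distance.

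For the other two separations, let $\mathit{Inf}$ be the set of vertices from which an infinite walk starts. The clause $W(x)\leftarrow\exists y\,(\mathit{edge}(x,y)\wedge W(y))$ shows that $(\mathit{Inf},\mathit{Inf}^c)\in\mathrm E_{\mathcal T}$. By Proposition 1 and Theorem 2, $(\mathit{Inf},\emptyset)\in\mathrm E_\otimes$. It suffices to show that $\mathit{Inf}\notin\mathrm{Ind}_{\mathcal F}$, for then the first pair is outside $\mathrm E_\otimes$ and the second is outside $\mathrm E_{\mathcal F}$.

Take a computable graph on $\mathbb N$. For universal $\chi$, the complement of $\nu Y.\chi(X,Y)$ is computably enumerable in $X$, uniformly in $X$. So every $G\in\mathrm{Op}_{\mathcal F}$ is arithmetical, and

$$a\in\mu G\iff\forall X\,(G(X)\subseteq X\Rightarrow a\in X)$$

is a $\Pi^1_1$ condition. But on the disjoint union of all primitive recursive trees, $\mathit{Inf}$ is $\Sigma^1_1$-complete by Kleene's normal form theorem. ∎

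### 4.2 Stratified programs

A program is *stratified* if its defined predicates are arranged in strata so that each clause uses no predicate of a higher stratum, and uses those of its own stratum only positively. By induction on the strata, the pessimistic and optimistic semantics of such a program are two-valued. They evaluate the strata in order, by least and by greatest fixpoints respectively. The pessimistic case is stratified Datalog.

For a ternary database relation $E$, let $\mathit{Safe}$ be the relation defined optimistically by

$$\mathit{Safe}(x)\leftarrow\exists y\exists z\,\big(E(x,y,z)\wedge \mathit{Safe}(y)\wedge \mathit{Safe}(z)\big).$$

**Theorem 4.**

1. *No stratified program defines reachability on all finite undirected graphs under the optimistic semantics.*
2. *No stratified program decides whether $\mathit{Safe}$ is empty on all finite databases under the pessimistic semantics.*

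*Proof.* See the Appendix. ∎

**Corollary 1.** *Satisfiability over $\mathbb Q$ of finite sets of constraints $x>y\vee x>z$ is not expressible in stratified Datalog.*

*Proof.* Read each triple of $E$ as such a constraint. If $\mathit{Safe}$ is nonempty, then under any assignment a member of $\mathit{Safe}$ with least value violates a constraint. If it is empty, assign to each element the stage at which it leaves the decreasing iteration. This satisfies all the constraints. ∎

## 5 Conclusion

The pessimistic and optimistic semantics have symmetric definitions, but the syntax of conventional programs breaks the symmetry. Over all two-valued databases the optimistic semantics is strictly stronger, and the five semantics of [14] are linearly ordered by expressive power. For stratified programs, each of the two defaults defines with one positive clause a query on finite databases that the other cannot define.

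Our translation increases the arity of predicates, and we do not know how much of this increase is necessary. We also leave open whether the class $\mathrm E_\otimes$ shrinks when one admits only programs whose consensus is a model.

## Appendix - Proof of Theorem 4

In each part we find an infinite structure on which the iteration of every stratum stops after finitely many steps. We then transfer this fact to finite databases.

### Part 1

Let $\Theta$ be the theory of undirected forests in which every vertex has infinite degree. Let $M$ be its countable model with infinitely many components. We recall some standard facts.

Between models with infinitely many components, the finite distance-preserving maps form a back-and-forth system. Indeed, such a map extends to the convex hulls, and a new vertex can be matched using a fresh branch or a fresh component. Every $\omega$-saturated model has infinitely many components. Hence $\Theta$ is complete, $M$ is $\omega$-saturated, and the type of a tuple is determined by its distances. Compactness gives two consequences:

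- every first-order formula has a *radius* $r$, meaning that its truth in $M$ depends only on the distances truncated at $r$;
- every sentence true in $M$ holds in all graphs of sufficiently large girth and minimum degree.

**Lemma 5.** *Let $\chi(Y)$ be built from first-order formulas without $Y$ and positive occurrences of $Y$ by $\wedge,\vee,\exists$. On $M$, its decreasing iteration $\Pi^0\supseteq\Pi^1\supseteq\cdots$ from the full set stops at a finite stage.*

*Proof.* By $\omega$-saturation, $\exists$ commutes with decreasing intersections of definable sets. So $\Pi=\bigcap_j\Pi^j$ is the greatest fixpoint. Let $r\geq1$ be a common radius for the first-order formulas in $\chi$.

Fix $\bar a\in\Pi$, and let $d$ be the largest finite distance between its entries. Let $\bar b$ have the same distances as $\bar a$ where these are finite, and distances greater than $r+2d$ elsewhere. We claim that $\bar b\in\Pi$.

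Group the entries of $\bar a$ by component. Let $C_i$ be the convex hull of the $i$-th corresponding group in $\bar b$, and let $C$ be the convex hull of all of $\bar b$. Let $T_i$ be the set of vertices whose nearest point in $C$ lies in $C_i$. Each $T_i$ is a tree with all degrees infinite. A path from $T_i$ to another $T_j$ passes through $C_i$ and $C_j$, so its length exceeds $r$.

Map the component of the $i$-th group of $\bar a$ isomorphically onto $T_i$, sending that group to its counterpart. Map the remaining components isomorphically onto distinct components that miss $\bar b$. The resulting map $e$ preserves distances truncated at $r$. Therefore $e(\Pi)\subseteq\chi(e(\Pi))$, and $\bar b=e(\bar a)\in\Pi$.

By the claim, $\Pi$ is a union of sets definable without parameters. It is also the intersection of the definable sets $\Pi^j$. If no $\Pi^j$ were contained in $\Pi$, saturation would give a tuple lying in every $\Pi^j$ and in no member of the union. So $\Pi=\Pi^j$ for some $j$. ∎

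Apply Lemma 5 to the strata of a program in turn. Each predicate receives a first-order definition. These definitions are correct on every graph that satisfies finitely many sentences of the form $\Pi^j=\Pi^{j+1}$, all true in $M$. The definition of the output predicate has some radius $r$, and this too is expressed by a sentence.

There are finite graphs of arbitrarily large girth and minimum degree [5]. Take two disjoint copies of such a graph, with girth greater than $2r$, so that their union satisfies all these sentences. The program gives the same answer to two vertices at distance $r$ and to two vertices in different copies. So it does not define reachability. ∎

### Part 2

Fix a stratified program. Let $k\ge2$ bound the number of variables in each clause, and put $m=2^k$. We construct databases whose elements carry hidden levels. The levels determine $\mathit{Safe}$, but the program cannot tell a large finite level from an infinite one.

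**Definition 3.** A *configuration* is a vector space $S$ over $\mathbb F_2$ with a colouring $c:S\to\mathbb Z/m\mathbb Z$, a level function $\ell:S\to\mathbb N\cup\{\infty\}$, and a ternary relation $E$. We require $c(0)=0$ and $\ell(0)=0$. Each $(x,y,z)\in E$ must consist of distinct nonzero vectors with $x+y+z=0$ and $c(y)=c(z)=c(x)+1$, and must satisfy

$$\ell(x)=\infty\quad\text{or}\quad\min(\ell(y),\ell(z))<\ell(x).\tag{2}$$

The program sees only the database $(S,E)$.

Every subspace of a configuration is a configuration. For $r\ge1$, the *$r$-cut* replaces all levels $\ge r$ by $\infty$. This preserves (2). The *type* of a tuple $\bar a$ of length at most $k$ is the isomorphism class of the configuration $\mathrm{span}(\bar a)$ with $\bar a$ distinguished. Its *$r$-type* is the $r$-cut of its type.

Let $0\in\Lambda\subseteq\mathbb N\cup\{\infty\}$. A configuration $S$ with levels in $\Lambda$ is *$\Lambda$-rich* if it has the following extension property. Whenever $V\subseteq S$ is a subspace of dimension less than $k$, every configuration $V'$ that extends $V$ by one dimension and has levels in $\Lambda$ embeds into $S$ over $V$.

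**Lemma 6.** *A $\Lambda$-rich configuration exists, and it can be taken finite if $\Lambda$ is finite.*

*Proof.* We argue as for the extension axioms of random structures [6]. Take a space of dimension $N$. Choose the colours and levels of the nonzero vectors independently, giving every allowed value positive probability. Then put each permitted triple into $E$ independently with probability $1/2$.

Fix $V$, the structure on $V$, and $V'$. Each coset $v+V\ne V$ makes $V\cup(v+V)$ a copy of $V'$ with probability at least some $p>0$ that does not depend on $N$. These events are independent for different cosets, since each new triple has two entries in its coset and one in $V$.

For finite $\Lambda$ there are $O(2^{kN})$ requirements and $p$ can be chosen uniformly. Each requirement fails with probability at most $(1-p)^{2^{N-k}}$, so all are met for some outcome when $N$ is large. For infinite $\Lambda$, take $N=\aleph_0$. Each of the countably many requirements is then met almost surely. ∎

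Choose rich configurations $A_n$, $B_n$ and $\Omega$ for the level sets $\{0,\dots,n\}$, $\{0,\dots,n,\infty\}$ and $\mathbb N\cup\{\infty\}$, with $A_n$ and $B_n$ finite. Every type occurs in $\Omega$.

In $A_n$ the relation $\mathit{Safe}$ is empty, because a member of least level would contradict (2). In $B_n$, richness provides elements of level $\infty$, and gives each of them a triple whose other entries also have level $\infty$. So $\mathit{Safe}$ is nonempty in $B_n$.

**Lemma 7.** *Let $\bar a$ and $\bar b$ be tuples of length less than $k$ in configurations $S$ and $S'$, with the same $(r+m)$-type. Suppose that $S'$ is rich for a set containing $0,\dots,r+m$. Then for every $a\in S$ there is $b\in S'$ such that $\bar aa$ and $\bar bb$ have the same $r$-type.*

*Proof.* Let $V=\mathrm{span}(\bar a)$. The case $a\in V$ is immediate, so assume that $C=a+V$ differs from $V$.

For $x,y\in C$, draw an arc from $x$ to $y$ if some triple of $E$ within $V\cup C$ has first entry $x$ and has $y$ as another entry. An arc adds 1 to the colour, and $|C|<m$. So there is no directed cycle, and we can choose $h:C\to\{0,\dots,m-1\}$ strictly decreasing along arcs.

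Define new levels $\ell'$ on $V\cup C$. On $V$, copy the levels of $\mathrm{span}(\bar b)$. On $C$, put

$$\ell'(x)=\min(\ell(x),\,r+h(x)).$$

The $r$-cut is unchanged, and $\ell'(w)\le\ell(w)$ whenever $\ell(w)<r+m$.

We check (2) for $\ell'$. It holds for triples within $V$, because it holds in $S'$. Any other triple $(x,y,z)$ has exactly two entries in $C$, and one of the following cases applies.

- We have $\ell'(x)=\ell(x)<r+m$. Some $w\in\{y,z\}$ has $\ell(w)<\ell(x)$, and then $\ell'(w)<\ell'(x)$.
- We have $x\in V$ and $\ell'(x)\ge r+m$. Then $y\in C$, so $\ell'(y)<r+m$.
- We have $x\in C$ and $\ell'(x)=r+h(x)$. Some $w\in\{y,z\}$ lies in $C$, and $\ell'(w)\le r+h(w)<\ell'(x)$.

Thus $V\cup C$ with the new levels is a configuration extending $\mathrm{span}(\bar b)$. Embed it into $S'$ by richness, and let $b$ be the image of $a$. ∎

Call a query *$r$-local* if membership depends only on the $r$-type of the tuple, jointly across $\Omega$ and all $A_n,B_n$ with $n$ sufficiently large. Call it *local* if it is $r$-local for some $r$. It is then $r'$-local for all $r'\ge r$.

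Database literals are local. Among formulas with at most $k$ variables, locality is preserved by substitution of variables, by Boolean operations and, by Lemma 7, by $\exists$.

**Lemma 8.** *Under the pessimistic semantics, every predicate of the program is local.*

*Proof.* We use induction on the strata. Let the database relations and all predicates of the lower strata be $r$-local. Let $\Pi^0\subseteq\Pi^1\subseteq\cdots$ be the finite stages of the current stratum. Each $\Pi^j$ is local.

We first work in $\Omega$ and prove the following claim for $R\ge r$: if $\bar a\in\Pi^j$ and the type of $\bar b$ is the $R$-cut of the type of $\bar a$, then $\bar b\in\Pi^j$.

The proof is by induction on $j$ and on the bodies of the clauses. Database literals and literals from lower strata are preserved, since the two tuples have the same $r$-type. Atoms of the current stratum occur positively and are preserved by the induction on $j$. For $\exists$, let $a$ be a witness for $\bar a$. The $R$-cut of $\mathrm{span}(\bar aa)$ is a configuration extending $\mathrm{span}(\bar b)$. By richness there is $b$ such that the type of $\bar bb$ is the $R$-cut of the type of $\bar aa$. This proves the claim.

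Suppose now that for every $j$ there is a tuple $\bar a_j\in\Pi^{j+1}\setminus\Pi^j$ in $\Omega$. Pass to a subsequence in which the tuples belong to one predicate and their types differ only in the levels. Refine it so that the level at each position of the span is either constant and finite or tends to $\infty$.

Let $R\ge r$ exceed the constant levels. Let $\tau$ be the type that has these constant levels, and level $\infty$ elsewhere. For every $R'\ge R$, the $R'$-type of $\bar a_j$ is eventually $\tau$.

Take $\bar b$ of type $\tau$. By the claim, $\bar b\in\Pi^i$ for some $i$. The set $\Pi^i$ is $R'$-local for some $R'\ge R$, and the $R'$-type of $\bar b$ is $\tau$. So $\bar a_j\in\Pi^i$ for all large $j$ in the subsequence, a contradiction.

Hence $\Pi^j=\Pi^{j+1}$ in $\Omega$ for some $j$. Both stages are local and every type occurs in $\Omega$, so the same equality holds in $A_n$ and $B_n$ for large $n$. On all these databases the stratum defines the local query $\Pi^j$. ∎

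The empty tuple has the same type in all configurations. By Lemma 8, a predicate of arity zero therefore has the same value on $A_n$ and $B_n$ for large $n$. Since $\mathit{Safe}$ is empty in $A_n$ and nonempty in $B_n$, the program does not decide its emptiness. ∎
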